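# Sinkhorn EM: The separation threshold for spurious local minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn EM (sEM) fits a mixture with known weights by minimizing an entropic optimal transport loss, with the aim of avoiding the bad local optima of the likelihood. We determine how well separated a Gaussian mixture must be for this to be guaranteed. For $K$ equally weighted components with identity covariance in $\mathbb R^d$, $d\ge2$, the critical distance between the means is
$$K^{o(1)}\sqrt{K\min(K,d)}.$$
Above it, every stationary point of the population loss other than the truth is a strict saddle, whatever the geometry or diameter of the mixture. Below it, there are mixtures for which sEM converges, from an open set of initializations, to a solution that misses a component. In particular, no separation independent of $K$ suffices even in the plane, and in high dimension the required separation is nearly linear in $K$.

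**Keywords:** EM algorithm, mixture of Gaussians, entropic optimal transport, optimization landscape.

## 1 Introduction

The EM algorithm is the standard way to fit a mixture, and its best known weakness is convergence to a bad local optimum. For three equally weighted Gaussians, such optima can exist with infinite data and arbitrarily well separated means (Jin et al., 2016).

Mena, Nejatbakhsh, Varol and Niles-Weed (2020) proposed a remedy for the case of known weights. Their algorithm, Sinkhorn EM, uses entropic optimal transport (OT) in the E-step to give every fitted component its prescribed mass. They proved that this improves the landscape of a two-component model, and observed large gains in experiments. This raises a general question: when does the entropic-OT loss remove *all* spurious local minima?

One might expect it to do so once the components barely overlap, which happens at separation of order $\sqrt{\log K}$. We show that the correct scale is polynomial in $K$, and we find its exponent in every dimension $d\ge 2$. Write $D=\min(K,d)$.

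**Our contributions**

- We turn second-order optimality for the entropic-OT loss into an inequality about circulations on a doubly stochastic matrix (Section 2).
- We prove that, for every $\varepsilon>0$, separation $C_\varepsilon K^\varepsilon\sqrt{KD}$ rules out all spurious local minima (Section 3).
- We construct attracting spurious minima at separation $c\sqrt{KD}/\log^9K$ for every $d\ge2$ and all large $K$ (Section 4).

All proofs are in the appendices.

### 1.1 Related work

For the likelihood, global convergence of EM is known for two balanced components (Xu et al., 2016; Daskalakis et al., 2017). With more components, Chen et al. (2024) describe the structure of the bad optima. Kwon and Caramanis (2020) prove local convergence at separation $C\sqrt{\log K}$, the scale at which polynomially many samples suffice (Regev and Vijayaraghavan, 2017). Zhou et al. (2025) obtain global convergence of gradient EM by fitting extra components.

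The closest work is that of Mena (2026). He shows that, under a separation condition, the entropic-OT loss has no stationary points of the "many-fit-one" type. His experiments also show that sEM deteriorates as $K$ grows. Our upper bound excludes spurious minima of every type, and our lower bound gives a mechanism by which large $K$ creates them. Gonzalez and Mena (2026) analyze sample-based sEM for two components.

Luo and Mixon (2025) prove that an averaged balanced $k$-means objective has no spurious minima at any positive separation. They average over the noise before optimizing the assignment. In sEM the assignment depends on the noise, and this dependence stabilizes our examples.

The proofs borrow several classical tools. Lemma B2 is a weighted relative of the nowhere-zero flow theorems of Jaeger (1979) and Seymour (1981). Its cycle-packing step combines duality with low-diameter partitions, in the manner of Leighton and Rao (1999), and uses a short-cycle argument of the kind introduced by Erdős and Pósa (1965).

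### 1.2 Entropic optimal transport

Let $\theta^*=(u_1,\dots,u_K)$ be the true means, with $K\ge2$ and separation $\Delta=\min_{i\ne j}|u_i-u_j|$. An observation is
$$Y=u_J+Z,$$
where $J$ is uniform on $[K]$ and $Z\sim\mathcal N(0,I_d)$ is independent of $J$. Up to an additive constant, the population entropic-OT loss at $\theta\in(\mathbb R^d)^K$ is
$$L(\theta)=\min\Big\{\tfrac12\mathbb E|Y-\theta_X|^2+I(X;Y)\Big\}.\tag{1}$$
The minimum is over couplings of $Y$ with a uniform label $X\in[K]$, and $I$ is mutual information. One step of sEM maps $\theta$ to $T(\theta)$, where $T(\theta)_k=\mathbb E[Y\mid X=k]$ under the optimal coupling.

By Proposition 1 of Mena et al. (2020) and identifiability, the global minimizers of $L$ are the relabelings of $\theta^*$. Any other local minimizer is called *spurious*.

We take $X$ to be conditionally independent of $J$ given $Y$, and write $\mathbb E_j=\mathbb E[\,\cdot\mid J=j]$. Norms are Euclidean. The letters $c,C$ denote positive constants, absolute unless a dependence is indicated.

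## 2 The curvature of the entropic-OT loss

We begin with the derivatives of $L$. These formulas are standard consequences of duality; see Mena et al. (2020).

**Proposition 1.** *The optimal coupling has responsibilities*
$$r_k(y)=\mathbb P(X=k\mid Y=y)=\frac{e^{\psi_k(y)}}{\sum_le^{\psi_l(y)}},\qquad \psi_k(y)=\theta_k\cdot y+w_k,\tag{2}$$
*for some $w\in\mathbb R^K$. The loss is smooth, $K\nabla L(\theta)=\theta-T(\theta)$, and*
$$\langle v,\nabla T(\theta)v\rangle=\min_{a\in\mathbb R^K}\sum_j\mathbb E_j\operatorname{Var}(v_X\cdot Y-a_X\mid Y).\tag{3}$$

Thus a local minimizer satisfies $T(\theta)=\theta$ and $\nabla T(\theta)\preceq I$.

To use this, consider the doubly stochastic matrix $P_{jk}=\mathbb E_jr_k(Y)$. Its rows are true components and its columns are fitted ones. Define
$$\bar u_k=\sum_jP_{jk}u_j,\qquad S_k=\sum_jP_{jk}|u_j-\bar u_k|,$$
$$S=K+\sum_kS_k,\qquad V=\sum_{j,k}P_{jk}|u_j-\bar u_k|^2.$$
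The number $S_k$ is small when column $k$ essentially fits a single component.

Let $\mathcal Y$ be the set of *circulations*: matrices $y$ with zero row and column sums and $|y_{jk}|\le P_{jk}$. The largest displacement of the barycenters that a circulation can cause is
$$M=\max_{y\in\mathcal Y}\Big(\sum_k\Big|\sum_jy_{jk}u_j\Big|^2\Big)^{1/2}.$$

**Proposition 2.** *If $T(\theta)=\theta$ and $\nabla T(\theta)\preceq2I$, then*
$$\max_k|\theta_k-\bar u_k|\le\sqrt{2\log K},\qquad V\le CS^2,\qquad M^2\le CS\log K.$$

The last inequality bounds a quantity that is quadratic in the distances by one that is linear in them. This is why large separation forces $P$ toward a permutation matrix.

## 3 The landscape above the threshold

**Theorem 1.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for all $K$ and $d$. If*
$$\Delta\ge C_\varepsilon K^\varepsilon\sqrt{K\min(K,d)},$$
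*then every stationary point $\theta$ of $L$ is either a relabeling of $\theta^*$ or satisfies $\lambda_{\min}(\nabla^2L(\theta))<-1/K$. In particular, $L$ has no spurious local minimum.*

The difficulty is to bound $M$ from below without losing powers of $K$. We show that a single circulation can move the barycenters simultaneously, in total by nearly the sum of their spreads along chosen directions (Lemma B2). We then show that conservation of mass makes one direction per column enough (Lemma B3).

**Corollary 1.** *Under the assumption of Theorem 1, the initializations from which sEM converges to a point other than a relabeling of $\theta^*$ form a set of Lebesgue measure zero.*

## 4 Spurious minima below the threshold

**Theorem 2.** *There are absolute constants $c,K_0$ such that, for every $K\ge K_0$ and $d\ge2$, some mixture of at most $K$ components in $\mathbb R^d$ has*
$$\Delta\ge c\,\frac{\sqrt{K\min(K,d)}}{\log^9K}$$
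*and a strict local minimizer $\hat\theta$ of $L$ with two properties. One true mean is at distance at least $\Delta$ from every $\hat\theta_k$. From every initialization $\theta^0$ in a neighborhood of $\hat\theta$, the sEM iterates satisfy $|\theta^t-\hat\theta|\le2^{-t}|\theta^0-\hat\theta|$.*

Here is the intuition. Leave one true component without a center, and place the spare center far away. The marginal constraint then forces one unit of mass to be passed along through the components in between. A center that takes mass $x$ from a neighbor at distance $h$ contributes approximately
$$\tfrac12h^2x(1-x)-h\,G'(G^{-1}(x))$$
to $KL$, where $G$ is the standard normal distribution function. The second term comes from the noise. It makes the expression convex when $x$ is somewhat smaller than $1/h$.

We therefore divide the unit of mass among about $h$ parallel chains. Chains of length about $h/D$ are stiff enough to overcome the instability at their ends. This uses about $h^2/D$ components.

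Let $\Delta^*(K,d)$ be the supremum of the separations of mixtures with at most $K$ components in $\mathbb R^d$ whose loss has a spurious local minimum.

**Corollary 2.** *As $K\to\infty$, uniformly in $d\ge2$,*
$$\Delta^*(K,d)=K^{o(1)}\sqrt{K\min(K,d)}.$$

These results concern the population loss with equal weights. They leave open the exact subpolynomial factor, and how often a random initialization reaches a spurious minimum below the threshold.

## Appendix A: Omitted proofs

### A.1 Proof of Proposition 1

The semi-dual form of (1) gives (2) and $KL(\theta)=\frac12|\theta|^2-\Phi(\theta)+\text{const}$, where
$$\Phi(\theta)=\min_w\Big\{K\,\mathbb E\log\sum_ke^{\theta_k\cdot Y+w_k}-\sum_kw_k\Big\}.$$
On $\sum_kw_k=0$, the expression in braces is coercive in $w$ and has positive definite Hessian. Its minimizer is therefore smooth in $\theta$, and $\nabla\Phi=T$. Its joint Hessian in direction $(v,-a)$ is the sum in (3). Taking the Schur complement amounts to minimizing over $a$. ∎

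### A.2 Proof of Proposition 2

Stationarity gives $\theta_k=\bar u_k+z_k$ with $z_k=\mathbb E[Z\mid X=k]$. Lemma B1(a) gives $|z_k|\le\sqrt{2\log K}$.

By Lemma B1(b),
$$W:=K\,\mathbb E[Z\cdot\theta_X]=\sum_j\mathbb E_j\operatorname{tr}\operatorname{Cov}(\theta_X\mid Y).$$
Since $\mathbb E[Z\cdot u_J]=0$, we have $W=\sum_k|z_k|^2+K\mathbb E[Z\cdot(\bar u_X-u_J)]$. Applying Lemma B1(a) conditionally on $J$ gives
$$W\le2K\log K+\sum_{j,k}P_{jk}|u_j-\bar u_k|\sqrt{2\log(1/P_{jk})}.\tag{A1}$$
By Cauchy–Schwarz, $W\le2K\log K+\sqrt{2VK\log K}$.

Birkhoff's theorem provides a permutation $\sigma$ with $\sum_k|u_{\sigma(k)}-\bar u_k|\le S$. Comparing the optimal coupling with $X=\sigma^{-1}(J)$ in (1) yields
$$V-2W\le\sum_k|u_{\sigma(k)}-\theta_k|^2+2K\log K\le2S^2+6K\log K.$$
Together with the bound on $W$, this gives $V\le CS^2$.

In (A1), entries with $P_{jk}\le K^{-4}$ contribute at most $C\sqrt V$, by Cauchy–Schwarz. The other entries contribute at most $CS\sqrt{\log K}$. Hence $W\le CS\log K$.

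Now fix $v$. By (3), there are functions $f_k(y)=v_k\cdot y-a_k$ with
$$\sum_j\mathbb E_j\operatorname{Var}(f_X(Y)\mid Y)\le2|v|^2.$$
Put $\bar f=\sum_kr_kf_k$ and $b_j=\mathbb E_j\bar f(Y)$. Then
$$\nabla\bar f(y)=\sum_kr_k(y)v_k+\operatorname{Cov}(f_X(y),\theta_X\mid Y=y).$$
We use the Gaussian inequality $\mathbb E|g(Z)-\mathbb Eg(Z)|\le\sqrt{\pi/2}\,\mathbb E|\nabla g(Z)|$ (Pisier, 1986). With Cauchy–Schwarz it gives
$$\sum_j\mathbb E_j|\bar f(Y)-b_j|\le C(\sqrt K+\sqrt W)|v|.$$
Also $\sum_j\mathbb E_j|f_X(Y)-\bar f(Y)|\le\sqrt{2K}|v|$, and Lemma B1(a) gives $\sum_j\mathbb E_j|v_X\cdot Z|\le C\sqrt{K\log K}|v|$. Adding the three bounds,
$$\sum_{j,k}P_{jk}|v_k\cdot u_j-a_k-b_j|\le C\sqrt{S\log K}\,|v|.$$
For $y\in\mathcal Y$, the left side is at least $\sum_kv_k\cdot\sum_jy_{jk}u_j$, because the terms $a_k$ and $b_j$ cancel. Maximizing over $y$ and unit $v$ proves the bound on $M$. ∎

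### A.3 Proof of Theorem 1 and Corollary 1

Suppose $T(\theta)=\theta$ and $\nabla T(\theta)\preceq2I$. We show that $\theta$ is a relabeling of $\theta^*$. Write $a\lesssim b$ for $a\le C_\varepsilon K^{C\varepsilon}b$. Since $\varepsilon$ is arbitrary, it suffices to prove the theorem with $K^{C\varepsilon}$ in place of $K^\varepsilon$.

Let $H$ be the set of columns of $P$ with no entry at least $2/3$. At most one true mean is at distance less than $\Delta/2$ from $\bar u_k$, so
$$S_k\ge\Delta/6\qquad(k\in H).\tag{A2}$$
Relabel the columns so that $P_{kk}\ge2/3$ for $k\notin H$.

It is enough to prove
$$\max_kS_k\le\Delta/100.\tag{A3}$$
Indeed, $H$ is then empty and $|\theta_k-u_k|\le\frac32S_k+\sqrt{2\log K}\le\Delta/10$. Lemma B4 then gives $\theta=\theta^*$.

Define the directional spread
$$m_k=\max_{|e|=1}\min_{b\in\mathbb R}\sum_jP_{jk}|e\cdot u_j-b|.$$
Centering at the mean instead of a median increases this by a factor of at most two. Averaging over a Gaussian direction in the span of the true means therefore gives $S_k\le C\sqrt D\,m_k$.

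The inner minimum equals the maximum of $\sum_jx_j\,e\cdot u_j$ over $|x_j|\le P_{jk}$ with $\sum_jx_j=0$. Every such $x$ is the $k$th column of a circulation, as shown at the start of the proof of Lemma B2. Thus
$$S_k\le C\sqrt D\,m_k\le C\sqrt D\,M.\tag{A4}$$
With Proposition 2, this gives $S\le CK^3\log K$. So (A3) holds for bounded $K$ after enlarging $C_\varepsilon$, and we may assume that $K$ is large.

Take $f_{jk}=e_k\cdot u_j$, where $e_k$ attains $m_k$. If $m_k\ge SK^{-4}$, the variance of $f_{\cdot k}$ under $P_{\cdot k}$ is at most $V\le K^9m_k^2$. Apply Lemma B2 to these columns and use Cauchy–Schwarz. For every set $\mathcal C$ of columns,
$$\sum_{k\in\mathcal C}m_k\le C_\varepsilon K^\varepsilon\sqrt{|\mathcal C|}\,M+|\mathcal C|SK^{-4}.\tag{A5}$$

For $k\notin H$, the value $e\cdot u_k$ is a median in every direction $e$. Moreover,
$$S_k\le2\sum_jP_{jk}|u_j-u_k|,\qquad \sum_{k\notin H}\sum_jP_{jk}|u_j-u_k|^2\le3V\le CS^2.$$
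Using Lemma B3 outside $H$ and (A4) on $H$, we get
$$S\le K+C\sqrt D\sum_{k\in H}m_k+C\log^3K\sqrt{|H|+1}\sum_{k\notin H}m_k+CS/K.$$
Substitute (A5). The terms proportional to $S$ total at most $S/2$. Since $D\le K$, we obtain $S\lesssim K+\sqrt{K(|H|+1)}\,M$. Proposition 2 now gives
$$M^2\lesssim S\lesssim K(|H|+1).$$

If $H$ is nonempty, (A2), (A4) and (A5) give $|H|\Delta\lesssim|H|\sqrt{KD}$, contrary to the assumption. So $H$ is empty. Then (A4) gives $S_k\lesssim\sqrt{KD}$, which proves (A3). ∎

For Corollary 1, note that $T$ is invariant under a common translation of the centers, and takes values in $\mathcal A=\{\theta:\sum_k\theta_k=\sum_ju_j\}$. All responsibilities are positive, so (3) shows that the kernel of $\nabla T$ consists exactly of the common translations. Hence $T|_{\mathcal A}$ has invertible derivative everywhere.

For a $C^1$ map with this property, the initial points converging to fixed points with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). By Theorem 1, this covers every incorrect fixed point. Translation invariance extends the conclusion from $\mathcal A$ to all initializations. ∎

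### A.4 Proof of Theorem 2

Let $\Lambda=\log K$, and let $\alpha>0$ be a sufficiently small absolute constant. Constants may depend on $\alpha$, except in $O(\cdot)$ terms that display it. All $o(\cdot)$ terms refer to $K\to\infty$ and are uniform in $d$.

For a power of two $n$, to be chosen below, set
$$m=\min(d-1,\lfloor K/\Lambda^{14}\rfloor),\quad s=2mn,\quad N=2\lceil n\Lambda^2\rceil,\quad h=s/\Lambda,\quad\xi=\Lambda^{-4}.$$

**Step 1: the mixture.** We first build a layered directed graph, called a *page*. Vertices have integer positions. Every edge advances one layer and changes the position by $\pm1$. Layer $0$ is a single vertex at position $2$.

A *stage* starts from $q$ vertices at positions $2+4j$, $0\le j<q$, and proceeds as follows.

1. For each $i=1,\dots,2q$, make two moves. First all vertices move right. Then vertex $j$ moves right if $2j\ge i$, and left otherwise. The positions are now $2+8j$.
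2. Move right twice, let every vertex branch to both sides, and move each pair of siblings apart once. The positions are now $2+4j$, $0\le j<2q$.

After $\log_2n$ stages we have a tree with $n$ leaves and depth $O(n)$. Extend each leaf by $N$ *middle edges*, alternately right and left. Then append the tree in reverse order, ending at one vertex in position $2$.

All positions are at least $2$. Positions in the same layer differ by at least $2$. Nonadjacent vertices in consecutive layers have positions differing by at least $3$.

Take $2m$ pages, indexed by $\pm a$ for $a\le m$. Place a vertex of layer $t$ and position $x$ at
$$u=h(\pm\alpha x\,\mathbf e_a+t\,\mathbf e_d).$$
The same spacing bounds, in units of $\alpha h$, hold between pages. Add a root $o$ at $u_o=0$, with an edge to every vertex of layer $0$. Add a sink $*$ on the $\mathbf e_d$ axis, one layer above the last, with an edge from every vertex of the last layer.

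The true means are the locations of all vertices except the root. The fitted centers are indexed by all vertices except the sink. There are $\Theta(mn^2\Lambda^2)$ of each, and we take the largest $n$ for which this number is at most $K$. Then
$$n\ge c\Lambda^6,\qquad h\asymp\sqrt{Km}/\Lambda^2,\qquad\Delta=2\alpha h\ge c\sqrt{KD}/\Lambda^9.$$
All locations have norm $O(K)$. There are exactly $s$ paths from root to sink.

**Step 2: a fixed point with restricted assignments.** Let
$$\mathcal P=\Big\{p\in\mathbb R^s:\sum_ip_i=1,\ |sp_i-1|\le\xi\ \text{for all }i\Big\}.$$
Send mass $p_i$ along path $i$. Let $x_e$ be the flow on edge $e$, and $\delta_k$ the flow through vertex $k$. For $e=(k,j)$ put $R_e=u_j-u_k$, and let $b_k=\sum_{e=(k,j)}x_eR_e$.

A superscript $\circ$ denotes the value at uniform $p$. Away from the root and sink, $\delta_k^\circ\le1/2$ depends only on the layer. Along each path,
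$$\sum_ex_e^\circ\le C\Lambda/m+N/s\le CN/s.\tag{A6}$$

For $p\in\mathcal P$ and $|z_k|\le6\delta_k^\circ\sqrt\Lambda$, set $\theta_k=u_k+b_k+z_k$. Allow component $j$ to use only its own center, if it has one, and the centers of its parents. These centers have pairwise distances of order $h$.

Choose responsibilities $\tilde r$ of the form (2) on this subset, separately for each $j$. Require parent $k$ to receive mass $x_{kj}$ and center $j$ to receive $1-\delta_j$. As in A.1, the required potentials exist, are unique up to a constant, and depend continuously on $(p,z)$. Every center receives total mass one.

For $e=(k,j)$, let $\omega_e$ be the resulting score $\psi_k(u_j)$, normalized by $\psi_j(u_j)=0$. At the sink, normalize the scores to sum to zero. Lemma B1(c) gives $|\omega_e|\le Ch\sqrt\Lambda$. Define
$$\gamma_e=\omega_e-(\theta_k-u_k)\cdot R_e,\qquad\Gamma_i=\sum_{e\in\text{path }i}\gamma_e.$$
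We will make all $\Gamma_i$ equal, so that the separate potentials fit together.

Call an edge *special* if it leaves the root or enters a vertex with several parents. Each path has $O(\Lambda)$ special edges.

For any other edge, $x_e=\mathbb P(\omega_e+\lambda Z_1+\zeta>0)$. Here $\zeta$ is an independent standard logistic variable, and $\lambda=|\theta_k-\theta_j|=|R_e|+O(hx_e^\circ)$. We have $1/K\le x_e\le2/3$, and $|\zeta|\le C\Lambda$ except with probability $K^{-5}$. Therefore $\omega_e=\lambda G^{-1}(x_e)+O(\Lambda)$.

Put $\bar\gamma_e=|R_e|G^{-1}(x_e^\circ)-b_k^\circ\cdot R_e$, omitting the first term on special edges. This number depends only on the layer of the head of $e$. The preceding estimates give
$$\gamma_e-\bar\gamma_e=\begin{cases}O(h^2\xi x_e^\circ+h\Lambda),&e\text{ special},\\[2pt]|R_e|\big(G^{-1}(x_e)-G^{-1}(x_e^\circ)\big)+O(h^2\xi x_e^\circ+\Lambda+\Lambda hx_e^\circ),&\text{otherwise}.\end{cases}\tag{A7}$$
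At the root we used orthogonality of the $\mathbf e_a$, which gives $|b_o\cdot R_e|\le Ch^2\xi/m$.

By (A6), the error terms along a path total $O(Nh\xi/\Lambda)$. The explicit term in (A7) is $O(h\xi)$ per edge, so its total outside the middle is $O(Nh\xi/\Lambda^2)$. On the middle of path $i$ we have $x_e=p_i$, and $(G^{-1})'\ge cs/\sqrt\Lambda$ on the relevant interval. Hence
$$p_i-p_{i'}\ge\xi/s\quad\Longrightarrow\quad\Gamma_i-\Gamma_{i'}\ge Nh\xi\big(c/\sqrt\Lambda-C/\Lambda\big)>0.\tag{A8}$$
Also, every partial sum of $\gamma_e-\bar\gamma_e$ along a path is $O(Nh\xi)=o(h^2)$.

Consider the continuous map
$$p\mapsto\operatorname{proj}_{\mathcal P}(p-\Gamma),\qquad z_k\mapsto\sum_j\mathbb E_j[\tilde r_kZ].$$
It preserves the bounds on $z_k$. This follows from Lemma B1(a), using $\mathbb E_k[\tilde r_kZ]=-\mathbb E_k[(1-\tilde r_k)Z]$ for the term $j=k$. Brouwer's theorem gives a fixed point, whose centers we call $\tilde\theta$.

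At this point $p$ minimizes $p'\mapsto\Gamma\cdot p'$ over $\mathcal P$. By (A8), no two coordinates of $p$ differ by $\xi/s$ or more, since moving mass from the larger to the smaller would lower this function. So $p$ is in the relative interior of $\mathcal P$, and all $\Gamma_i$ are equal. The equation for $z$ says that
$$\tilde\theta_k=\sum_j\mathbb E_j[\tilde r_kY].\tag{A9}$$

**Step 3: the excluded assignments are negligible.** All paths have the same edge lengths and the same $\Gamma_i$. So there are numbers $c_k$ with $c_o=0$ and $c_j-c_k=\frac12|R_e|^2+\gamma_e$ on every edge $e=(k,j)$. Define global scores
$$\psi_k(y)=\tfrac12|u_k|^2-c_k+\tilde\theta_k\cdot(y-u_k)=:\tilde\theta_k\cdot y+\tilde w_k.$$
Up to a term depending only on $j$, the score $\psi_k(u_j)$ equals
$$\Omega_{kj}=c_j-c_k-\tfrac12|u_j-u_k|^2+(\tilde\theta_k-u_k)\cdot(u_j-u_k).$$
This is $\omega_e$ on edges and $0$ when $k=j$. We claim that for every other pair,
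$$\Omega_{kj}\le-c|u_j-u_k|^2.\tag{A10}$$

Up to a uniform error $o(h^2)$, $c_j$ is a function of the layer. Its increment from layer $t$ to layer $t+1$ is $h^2(\frac12-\delta_t^\circ+O(\alpha^2)+o(1))$. Suppose $k\ne o$ is in layer $t$, $j$ is in layer $t+q$, and their distance orthogonal to $\mathbf e_d$ is $xh$.

*If $q\ge2$ or $q\le-1$,* summing the increments and using $0\le\delta^\circ\le1/2$ gives
$$h^{-2}\Omega_{kj}\le-\tfrac12\min\{q^2,(q-1)^2\}-\tfrac12x^2+O(\alpha x+\alpha^2|q|)+o(|q|+x).$$
This proves (A10) for small $\alpha$.

*If $q=0$,* the horizontal part of $\tilde\theta_k-u_k$ has length at most $(\frac12+o(1))\alpha h$, while $x\ge2\alpha$. In the last layer these bounds become $(1+o(1))\alpha h$ and $x\ge2\sqrt2\alpha$. In both cases $h^{-2}\Omega_{kj}\le-x^2/10+o(1)$.

*If $q=1$,* compare $j$ with a child $j'$ of $k$. Since $\Omega_{kj'}=o(h^2)$,
$$\Omega_{kj}=\tfrac12|u_{j'}-\tilde\theta_k|^2-\tfrac12|u_j-\tilde\theta_k|^2+o(h^2).$$
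The vertical parts cancel. So $h^{-2}\Omega_{kj}\le\frac12(3\alpha/2)^2-\frac12(x-\alpha/2)^2+o(1+x)$, and $x\ge3\alpha$ gives (A10).

*If $k=o$,* then $\tilde\theta_o=o(h)$. For $j$ in layer $q\ge2$, the estimate of the first case applies. For $j$ in layer $1$,
$$h^{-2}\Omega_{oj}\le2\alpha^2+\tfrac12(1+\alpha^2)-\tfrac12(1+9\alpha^2)+o(1)=-2\alpha^2+o(1).$$
This completes the proof of (A10).

By (A10) and a Gaussian tail bound, the global scores give each excluded assignment mass at most $e^{-ch^2}$.

We next compare $\tilde r$ with the actual Sinkhorn responsibilities. Write $\|r-r'\|=\sum_{j,k}\mathbb E_j|r_k-r'_k|$, and let $\mathcal B$ be the closed ball of radius $K^{-100}$ about $\tilde\theta$. For $\theta\in\mathcal B$, let $r'$ be given by (2) with potentials $\tilde w$. Let $r$ be the optimal responsibilities, with potentials $w$. Then
$$\|r'-\tilde r\|\le e^{-ch^2}+CK^3|\theta-\tilde\theta|.$$
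Every center has total mass at least $1/2$ under both $r$ and $r'$. By Lemma B1(c), $w$ and $\tilde w$ have oscillation $O(K^2)$. Therefore
$$\sum_{j,k}\mathbb E_j\Big[(r_k-r_k')\log\frac{r_k}{r_k'}\Big]=\sum_k(w_k-\tilde w_k)\Big(1-\sum_j\mathbb E_jr'_k\Big)\le CK^2\|r'-\tilde r\|.$$
Pinsker's inequality now gives
$$\|r-\tilde r\|\le K^{-40}\ \text{ on }\mathcal B,\qquad\|r-\tilde r\|\le e^{-ch^2}\ \text{ at }\tilde\theta.\tag{A11}$$

**Step 4: stability.** Fix a direction $v$, and put
$$\Sigma_i=\sum_{e=(k,j)\in\text{path }i}v_k\cdot R_e.$$
The root term has mean square at most $Ch^2|v_o|^2/m$ over the paths. A uniform path visits $k$ with probability $\delta_k^\circ$. Cauchy–Schwarz with these weights on the other terms, together with (A6), gives
$$\frac1s\sum_i\Sigma_i^2\le Ch^2\frac Ns|v|^2.\tag{A12}$$

Set $\chi_e=\Sigma_i/N$ on the middle edges of path $i$, and $\chi_e=0$ elsewhere. The quantity $v_k\cdot R_e-\chi_e$ sums to zero along every path. So it equals $\phi_j-\phi_k$ for some vertex function $\phi$ with $\phi_o=0$. In (3), use the functions
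$$f_k(y)=\phi_k+v_k\cdot(y-u_k).$$
They satisfy $f_k(u_j)=\phi_j+\chi_e$ on each edge $e=(k,j)$.

By Lemma B1(a,b),
$$\sum_{k<l}\mathbb E_j[\tilde r_k\tilde r_l]\,|\tilde\theta_k-\tilde\theta_l|^2=\sum_{k\text{ parent of }j}(\tilde\theta_k-\tilde\theta_j)\cdot\mathbb E_j[\tilde r_kZ]\le Ch\delta_j\sqrt\Lambda,$$
where $\tilde\theta_*$ is read as $u_*$. Thus $\sum_{k<l}\mathbb E_j[\tilde r_k\tilde r_l]\le C\delta_j\sqrt\Lambda/h$.

The conditional variance under $\tilde r$ is $\sum_{k<l}\tilde r_k\tilde r_l(f_k-f_l)^2$. Each difference $f_k-f_l$ consists of a $\chi$ term and the noise term $(v_k-v_l)\cdot Z$. By (A12), the $\chi$ terms contribute at most
$$\frac{C\sqrt\Lambda}{sh}\sum_i\frac{\Sigma_i^2}N\le\frac{Ch\sqrt\Lambda}s|v|^2=o(1)|v|^2.$$

For the noise terms, truncation gives
$$\mathbb E_j\big[\tilde r_k\tilde r_l((v_k-v_l)\cdot Z)^2\big]\le\big(C\Lambda\,\mathbb E_j[\tilde r_k\tilde r_l]+K^{-5}\big)|v_k-v_l|^2.$$
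For each center, the sum of $\delta_j$ over the components allowed to use it is bounded. So the noise contributes at most $C(\Lambda^{3/2}/h+K^{-3})|v|^2=o(1)|v|^2$.

Each $f_k(Y)$ has conditional $L^4$ norm $O(K|v|)$. By (A11) and Cauchy–Schwarz, replacing $\tilde r$ by $r$ changes the total by $o(1)|v|^2$. Formula (3) therefore gives $0\preceq\nabla T\preceq\frac12I$ on $\mathcal B$.

By (A9) and (A11), $|T(\tilde\theta)-\tilde\theta|\le e^{-ch^2}\le\frac12K^{-100}$. So $T$ is a contraction of $\mathcal B$ into itself. Its fixed point $\hat\theta$ lies in the interior of $\mathcal B$, and $\nabla^2L(\hat\theta)\succ0$. Every fitted center lies at least $(\frac12-o(1))h\ge\Delta$ below $u_*$. ∎

## Appendix B: Technical results

### B.1 Gaussian estimates

**Lemma B1.** *Let $Z$ be standard Gaussian, and let $r$ have the form (2).*

*(a) If an event $A$ has probability $p$, then $|\mathbb E[Z\mid A]|\le\sqrt{2\log(1/p)}$. For unit $e$, also $\mathbb E[|e\cdot Z|\mid A]\le\sqrt{2\log(2/p)}$.*

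*(b) With $r_k$ evaluated at $u+Z$,*
$$\mathbb E\sum_kr_k\,\theta_k\cdot Z=\mathbb E\sum_{k<l}r_kr_l|\theta_k-\theta_l|^2.$$

*(c) If $\mathbb Er_k(u+Z)\ge p$ and $\lambda=\log(2/p)$, then for every $l$,*
$$\psi_k(u)-\psi_l(u)\ge-\lambda-|\theta_k-\theta_l|\sqrt{2\lambda}.$$

*Proof.* Part (a) follows from Jensen's inequality and the Gaussian moment generating function. Part (b) is Gaussian integration by parts.

For (c), the event $r_k\ge p/2$ has probability at least $p/2$. On it, $\psi_k(u)-\psi_l(u)+(\theta_k-\theta_l)\cdot Z\ge-\lambda$. The Gaussian tail bound gives the claim. ∎

### B.2 A circulation that moves many columns

**Lemma B2.** *Let $P$ be a doubly stochastic $K\times K$ matrix, let $f_{jk}$ be real numbers, and put $m_k=\min_b\sum_jP_{jk}|f_{jk}-b|$. Let $\mathcal C$ be a set of columns for which the variance of $f_{\cdot k}$ under $P_{\cdot k}$ is at most $K^9m_k^2$. For every $\varepsilon>0$ there is $y\in\mathcal Y$ with*
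$$\sum_{k\in\mathcal C}\Big|\sum_jy_{jk}f_{jk}\Big|\ge c_\varepsilon K^{-\varepsilon}\sum_{k\in\mathcal C}m_k.$$

*Proof.* First, any $x$ with $|x_j|\le P_{jk}$ and $\sum_jx_j=0$ is the $k$th column of a circulation. Indeed, write $P=\mathbb E\Pi$ for a random permutation matrix $\Pi$, and let $\sigma(k)$ be the row matched to $k$. Then
$$y=\mathbb E\Big[\frac{x_{\sigma(k)}}{P_{\sigma(k)k}}\,\Pi\Big]$$
has the required properties.

Assume $\varepsilon\le1/4$, and discard columns with $m_k=0$. We prove the bound with $K^{-22\varepsilon}$ in place of $K^{-\varepsilon}$, which suffices.

**Step 1: a threshold in each column.** Subtract a median from column $k$ of $f$. Let $F$ take the value $f_{jk}$ with probability $P_{jk}$. Choose $q_k>0$ maximizing $q\,\mathbb P(|F|\ge q)^{1-\varepsilon}$, and put $p_k=\mathbb P(|F|\ge q_k)$.

The decreasing rearrangement of $|F|$ at $t$ is at most $q_k(p_k/t)^{1-\varepsilon}$. Integrating gives
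$$0\le x_j\le P_{jk},\quad\sum_jx_j\le\beta p_k\quad\Longrightarrow\quad\sum_jx_j|f_{jk}|\le\varepsilon^{-1}\beta^\varepsilon p_kq_k.\tag{B1}$$
In particular, $\varepsilon m_k\le q_kp_k^{1-\varepsilon}$. Since $q_k^2p_k\le\mathbb EF^2\le K^{10}m_k^2$, it follows that
$$p_k\ge\varepsilon^4K^{-20},\qquad p_kq_k\ge c_\varepsilon K^{-20\varepsilon}m_k.\tag{B2}$$

Change the sign of the column if necessary, so that $\mathbb P(F\ge q_k)\ge p_k/2$. Maximality gives $\mathbb P(F\ge q_k/2)\le3p_k$. By the weak-type Hardy–Littlewood maximal inequality, there is $s_k\in(q_k/2,q_k)$ such that
$$\mathbb P(s_k<F\le s_k+\beta q_k)\le C\beta p_k\qquad\text{for all }\beta>0.\tag{B3}$$

View $P$ as edge capacities on the bipartite graph of rows and columns. Call an edge $jk$ *high* if $f_{jk}>s_k$, and *low* otherwise. Put $y(k)=\sum_{jk\text{ high}}y_{jk}$. Both types have total capacity at least $p_k/2$, so
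$$\max_{y\in\mathcal Y}y(k)\ge p_k/2.\tag{B4}$$

Discard columns with $m_k<\max_{l\in\mathcal C}m_l/(2K)$, and group the rest dyadically by $m_k$ and $p_k$. At the cost of a factor $C_\varepsilon\log^2K$, we may assume that the $m_k$ agree within a factor of two and that $p_k\in[p,2p]$ throughout $\mathcal C$.

**Step 2: grouping columns that move together.** Define a pseudometric on $\mathcal C$ by
$$\rho(k,l)=\frac1p\max_{y\in\mathcal Y}\big||y(k)|-|y(l)|\big|,$$
with closed balls $B(k,r)$. For a small constant $c_0$, and a constant $c_1$ that is small in terms of it, define
$$r_0=\tfrac12,\qquad\eta_i=\frac{c_0r_i}{\log^2K},\qquad r_{i+1}=(c_1\varepsilon\eta_i^2)^{1/\varepsilon}.$$

The integers $\lfloor\log|B(k,r_i)|/(\varepsilon\log K)\rfloor$ are nonincreasing in $i$ and lie in $[0,1/\varepsilon]$. So for each $k$ they agree at some consecutive indices $i,i+1$ with $i\le\lceil1/\varepsilon\rceil$. A fraction $c_\varepsilon$ of the columns share this index $i$ and the common value $b$.

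Write $r=r_i$, $r'=r_{i+1}$ and $\eta=\eta_i$. Among these columns, choose a maximal set $\mathcal N$ with pairwise distances greater than $r$. Then
$$|\mathcal N|\ge c_\varepsilon|\mathcal C|K^{-\varepsilon(b+1)}.\tag{B5}$$
The balls $B(k,r')$, $k\in\mathcal N$, are disjoint, and each has at least $K^{\varepsilon b}$ elements. Also $1/\eta\le C_\varepsilon(\log 2K)^{C_\varepsilon}$.

**Step 3: packing cycles.** A *$k$-cycle* is a simple cycle that uses one high and one low edge at column $k$. Assign nonnegative weights to $k$-cycles, labeled by $k\in\mathcal N$. Require the total load on each edge to be at most its capacity, and the total weight of each label to be at most $p$. We claim that total weight $2\eta p|\mathcal N|$ can be attained.

Otherwise, linear programming duality gives edge lengths $\lambda_e\ge0$ and numbers $z_k\ge0$ with
$$\sum_eP_e\lambda_e+p\sum_{k\in\mathcal N}z_k<2\eta p|\mathcal N|,$$
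such that every $k$-cycle has length at least $1-z_k$. The set $\mathcal N'=\{k:z_k\le1/2\}$ contains at least half of $\mathcal N$. Split each $k\in\mathcal N'$ into two vertices $k^+$ and $k^-$, carrying its high and low edges respectively.

For every $\tau>0$, an $n$-point pseudometric space has a random partition into sets of diameter at most $\tau$ that separates points at distance $t$ with probability at most $Ct\log n/\tau$ (Bartal, 1996). Apply this to each connected component of the split graph, with $\tau=c/\log K$. For some partition, the total capacity between clusters is at most
$$C\eta p|\mathcal N|\log^2K\le rp|\mathcal N'|/100.$$

Form a multigraph whose vertices are the clusters containing some $k^\pm$. For each $k\in\mathcal N'$, join the clusters of $k^+$ and $k^-$ by an edge.

A cycle of $g$ edges in this multigraph yields a $k$-cycle of length at most $g\tau$. To see this, join consecutive terminals by shortest paths, merge all split columns except one column $k$ on the cycle, and extract a simple path from $k^+$ to $k^-$. So the multigraph has no loops, and its girth is at least $1/(2\tau)$.

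For a cluster $U$ and $y\in\mathcal Y$, conservation gives
$$\Big|\sum_{k^+\in U}y(k)-\sum_{k^-\in U}y(k)\Big|\le\operatorname{cap}(\partial U).$$
A cluster of degree one therefore has boundary capacity at least $p/2\ge rp$, by (B4). A cluster of degree two has boundary capacity at least $rp$, because $\mathcal N$ is $r$-separated. There are thus at most $|\mathcal N'|/50$ such clusters.

All other clusters have degree at least three. So the multigraph has $|\mathcal N'|$ edges and at most $0.7|\mathcal N'|$ vertices. A multigraph on $n$ vertices with average degree at least $2.8$ has a cycle of length at most $C\log(2n)$ (Alon et al., 2002). For a small enough constant in $\tau$, this contradicts the girth bound. The claim follows.

At least $\eta|\mathcal N|$ labels now have weight at least $\eta p$. Keep only these labels, and reduce each weight to exactly $\eta p$. Give each $k$-cycle alternating signs, positive on its high edge at $k$. Let $y^k$ be the weighted sum of the cycles labeled $k$. Then $y^k(k)=\eta p$, and every sum $\sum_k\pm y^k$ belongs to $\mathcal Y$.

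**Step 4: the displacement.** Let $k$ be a retained label and $l\in B(k,r')$. Then $|y^k(l)|\ge(\eta-r')p$. Changing the sign of $y^k$ if necessary, assume $y^k(l)>0$.

Each cycle contributes $0$ or $\pm1$ times its weight to $y^k(l)$. So cycles of total weight at least $(\eta-r')p$ are positive on a high edge at $l$ and negative on a low one. Each of them contributes a nonnegative amount to $\sum_jy^k_{jl}f_{jl}$.

Apply (B3) with $\beta=c\eta$. Among these cycles, weight at least $\eta p/2$ uses a high edge whose value exceeds $s_l+c\eta q_l$. Their contribution is therefore at least $c\eta^2pq_l$.

The remaining cycles put total load at most $2r'p$ on column $l$. By (B1), their contribution has absolute value at most $C\varepsilon^{-1}(r')^\varepsilon pq_l=Cc_1\eta^2pq_l$. For small $c_1$,
$$\Big|\sum_jy^k_{jl}f_{jl}\Big|\ge c\eta^2pq_l.$$

Finally, let $y=\sum_k\pm y^k$ with independent uniform signs. By Jensen's inequality, $\mathbb E|\sum_jy_{jl}f_{jl}|$ obeys the same lower bound. By (B5), this applies to at least $c_\varepsilon\eta K^{-\varepsilon}|\mathcal C|$ columns $l$. Summing and using (B2) gives
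$$\mathbb E\sum_{l\in\mathcal C}\Big|\sum_jy_{jl}f_{jl}\Big|\ge c_\varepsilon\eta^3K^{-21\varepsilon}\sum_{l\in\mathcal C}m_l.$$
All logarithmic losses are absorbed by one more factor $K^{-\varepsilon}$. ∎

### B.3 Directional spread controls total spread

**Lemma B3.** *Let $P$ be doubly stochastic, $H\subset[K]$ and $S>0$. Suppose that*
$$\sum_jP_{jk}|e\cdot(u_j-u_k)|\le m_k\quad(k\notin H,\ |e|=1),\qquad\sum_{k\notin H}\sum_jP_{jk}|u_j-u_k|^2\le CS^2.$$
*Then*
$$\Sigma:=\sum_{k\notin H}\sum_jP_{jk}|u_j-u_k|\le C\log^3K\sqrt{|H|+1}\sum_{k\notin H}m_k+CS/K.$$

*Proof.* For $r>0$, let $\nu_r=\sum_{k\notin H}\sum_jP_{jk}\mathbf 1\{|u_j-u_k|\ge r\}$. We show that, for every $A\ge1$,
$$r\nu_r\le\frac{C\log K}A\,\Sigma+CA\sqrt{|H|+1}\sum_{k\notin H}m_k+rK^{-4}.\tag{B6}$$
This implies the lemma. Distances outside $[S/K^2,KS]$ contribute at most $CS/K$ to $\Sigma$. Sum (B6) over the $O(\log K)$ dyadic scales in this interval, and take $A$ to be a large multiple of $\log^2K$.

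To prove (B6), run the stationary Markov chain $k_0,\dots,k_n$ that moves from $k$ to $j$ with probability $P_{jk}$. Its marginals are uniform. Write $U_t=u_{k_t}$ and $R_t=U_{t+1}-U_t$. Call a step *long* if $|R_t|\ge r$.

Divide the steps starting outside $H$ into windows. A window begins at the first such step not yet used. It ends at the first later time $\tau$ when its accumulated length reaches $Ar$, or $k_\tau\in H$, or $\tau=n$. Call it *full* if the first or third condition holds. Sums below are over the steps of one window. Put $\mathcal T=\sum_{t<\tau}m_{k_t}$.

Let $\tau'=\tau-1$ for a full window, and $\tau'=\tau$ otherwise. The point $z=U_{\tau'}$ is at distance less than $Ar$ from all earlier points of the window. For a long step $t<\tau'$ with direction $e_t=R_t/|R_t|$,
$$|R_t|=e_t\cdot(z-U_t)-\sum_{t<t'<\tau'}e_t\cdot R_{t'}.$$
So at least one of the following holds:

(i) $\sum_{t<t'<\tau}|e_t\cdot R_{t'}|\ge r/2$;

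(ii) $I_t(z)=1$, where $I_t(z)=\mathbf 1\{|z-U_t|<Ar,\ R_t\cdot(z-U_t)\ge r^2/2\}$.

Before any step of the window, fewer than $A$ long steps have occurred, and their directions are already known. Hence the expected number of steps of type (i) is at most $2A\,\mathbb E\mathcal T/r$.

For type (ii), first consider a window that is not full. Then $z\in\{u_k:k\in H\}$. Let $g_z$ be independent standard Gaussians, indexed by the points of this set at distance less than $Ar$ from $U_t$. Then
$$\max_{k\in H}I_t(u_k)\le\frac C{r^2}\,\mathbb E_g\Big|R_t\cdot\sum_zg_z(z-U_t)\Big|.$$
Given the past, the right side has expectation at most $CA\sqrt{|H|}\,m_{k_t}/r$.

For a full window, $z$ may be any of the $K$ points. For each fixed $z$, the conditional probability that $I_t(z)=1$ is at most $2Am_{k_t}/r$. So the exponentials of the partial sums of $I_t(z)-4Am_{k_t}/r$ form a supermartingale. It follows that
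$$Q=\max_{k\in[K]}\sum_{t<\tau}I_t(u_k)-4A\mathcal T/r$$
satisfies $\mathbb Ee^Q\le K$, conditionally on the history at the start of the window. Since $Q\le6\log K+K^{-6}e^Q$,
$$\mathbb E[Q\,\mathbf 1_{\rm full}]\le6\log K\;\mathbb P(\text{full})+K^{-5}.$$

Each full window has at most one further long step, its last. There are at most $n$ windows. The number of full windows is at most one plus the total length of all windows divided by $Ar$. Add the estimates over windows, multiply by $rK/n$, and let $n\to\infty$. This gives (B6). ∎

### B.4 Uniqueness near the truth

**Lemma B4.** *If $\Delta\ge C\sqrt{\log K}$, then $\theta^*$ is the only fixed point of $T$ with $\max_k|\theta_k-u_k|\le\Delta/10$.*

*Proof.* Let $\theta$ be any point of this convex region, and fix $j\ne k$. The off-diagonal part of $P$ is a balanced directed flow, so it is a sum of at most $K^2$ weighted simple cycles. Thus the edge $j\to k$ lies on a cycle $j_1,\dots,j_n$ whose entries are all at least $P_{jk}/K^2$.

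Put $\lambda=\log(2K^2/P_{jk})$ and $R_i=|u_{j_{i+1}}-u_{j_i}|$, with cyclic indices. The potentials cancel around the cycle, so
$$\sum_i(\psi_{j_{i+1}}-\psi_{j_i})(u_{j_i})=\sum_i\theta_{j_{i+1}}\cdot(u_{j_i}-u_{j_{i+1}})\le-0.4\sum_iR_i^2.$$
By Lemma B1(c), the $i$th term on the left is at least
$$-\lambda-1.2R_i\sqrt{2\lambda}\ge-0.2R_i^2-5\lambda.$$
Hence $\lambda\ge\sum_iR_i^2/(25n)$, and
$$P_{jk}\le2K^2\exp\Big(-\frac{\Delta^2}{50}-\frac{|u_j-u_k|^2}{50K}\Big).$$

In (3), take $f_k(y)=v_k\cdot(y-u_k)$. By Cauchy–Schwarz,
$$\langle v,\nabla T(\theta)v\rangle\le\sum_{j\ne k}\mathbb E_j[r_k(f_k-f_j)^2]\le C|v|^2\sum_{j\ne k}\sqrt{P_{jk}}\,|u_j-u_k|^2\le CK^4e^{-\Delta^2/100}|v|^2.$$
This is at most $|v|^2/2$. So $T$ is $\frac12$-Lipschitz on the region, and $T(\theta^*)=\theta^*$ is its only fixed point there. ∎
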